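# Lower Bounds for Composable Core-sets of Size Close to k

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Indyk, Mahabadi, Mahdian and Mirrokni proposed composable core-sets of size $k$ for ten ways of measuring the diversity of $k$ points, and asked whether their approximation factors can be improved. We study this question under their definition: the core-set is a deterministic map, the metric is arbitrary, and the blocks of data may overlap.

Our main results are three lower bounds, each with a matching construction. For remote-pseudoforest with $k\ge 8$, no core-set of size $2k-5$ has any finite approximation factor, even on the real line, while size $2k-4$ gives a constant factor. For remote-matching, the optimal factor at size $k+s$ is $\Theta(k/(s+1))$ for $0\le s\le k$. Hence the $O(\log k)$ guarantees stated for these two measures at size $k$ cannot be met by any construction. For remote-tree, the optimal factor at size $k+o(k)$ tends to 4. We also lower the factors at size $k$ for remote-star and remote-clique to the optimal $3+o(1)$.

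**Keywords:** Core-set; Diversity; Lower bounds

## 1. INTRODUCTION

A large data set can be searched for $k$ diverse points by dividing it into blocks, keeping a few points of each block, and searching only among the points kept. The rule for choosing them is an *$\alpha$-composable core-set* if this never loses more than a factor $\alpha$. Indyk et al. [7] formulated the notion and described its uses in streaming, map-reduce and similarity search. In the last application the blocks are hash buckets, and each point lies in several of them. Accordingly, their definition lets blocks overlap.

All the core-sets in [7] have size $k$, the least possible. Aghamolaei, Farhadi and Zarrabi-Zadeh [2] improved several of the factors and proved a general lower bound of 3. That bound does not depend on the size of the core-set. It leaves open whether keeping only $k$ points has a cost of its own. We show that it does, and that the cost varies widely between measures.

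**Our results.** Table 1 gives the optimal factor at size $k$ for nine of the ten measures.

| Problem | Diversity of $X$ | Earlier upper bound | Optimal factor at size $k$ |
|---|---|---|---|
| Remote-edge | least pairwise distance | 3 [7] | 3 |
| Remote-clique | $cl(X)$, sum over unordered pairs | $6+\epsilon$ [2] | **3 + o(1)** |
| Remote-star | $st(X)=\min_{c\in X}\sum_{x\in X}d(c,x)$ | 12 [2] | **3 + o(1)** |
| Remote-bipartition | $bp(X)$, lightest bisection | 18 [2] | between 3 and **4 + o(1)** |
| Remote-tree | lightest spanning tree | 4 [2] | **4 − o(1)** |
| Remote $t$-trees | lightest partition into $t$ trees | 4 [2] | **4 − o(1)** |
| Remote-cycle | lightest tour | 3 [2] | 3 |
| Remote $t$-cycles | lightest partition into $t$ tours | 5 [2] | 3 + o(1) |
| Remote-pseudoforest | $pf(X)=\sum_{x\in X}d(x,X\setminus\{x\})$ | $O(\log k)$, stated in [7] | **infinite** |
| Remote-matching | $mt(X)$, lightest perfect matching | $O(\log k)$, stated in [7] | **Θ(k)** |

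*Table 1: Here $k\to\infty$, $t$ is fixed, and $k$ is even for bipartition and matching. The contributions of this paper are in bold.*

The last two rows contradict Lemma 5 of [7] and the remark after it. That proof applies the Prefix algorithm, which needs at least $2k$ input points, to the union of the core-sets, which may have only $k$. Our lower bounds show that choosing the $k$ points differently cannot repair the statement. Table 2 shows what additional points achieve.

| Size $k+s$ | Blocks may overlap ($s\le k$) | Disjoint blocks ($s\le k/2$) |
|---|---|---|
| Remote-pseudoforest | infinite for $s\le k-5$; at most 50 for $s\ge k-4$ | $\Theta(\sqrt{k/(s+1)})$ |
| Remote-matching | $\Theta(k/(s+1))$ | $\Theta(\sqrt k)$ for $s=0$; $\Theta((k/s)^{1/3})$ for $s\ge1$ |

*Table 2: Optimal factors for even $k\ge8$.*

The lower bounds allow unlimited computation and full knowledge of the metric space. They concern deterministic maps. Those for disjoint blocks use the fact that the data may consist of a single block. If at least two disjoint blocks are promised, then $k$ points give a constant factor (Appendix A).

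**Our techniques.** A core-set of size $K$ must discard a point from every block of $K+1$ points. We give each point many interchangeable copies. A counting argument then finds $k$ blocks that agree in $K$ points and discard the remaining one. The data now contain $k$ copies of the discarded point, while the core-sets together contain at most $K$ points. An optimal solution can choose a few valuable points and fill its other places with the copies. A solution taken from the core-sets must use most of what was kept, including points that lower its diversity.

For star, clique and bipartition, we bound the total distance by which an optimal solution must move to reach the core-sets.

**Related Work.**

*Composable core-sets:* The closest works are [2] and that of Mahabadi and Narayanan [8]. The latter gives a constant factor for remote-matching at size $3k$, and a factor $O(1/\epsilon)$ for remote-pseudoforest at size $O(k^{1+\epsilon})$. It asks whether size $O(k)$ suffices for a constant factor, which Lemma 5 below confirms. Factors $1+\epsilon$ are possible with larger core-sets in doubling metrics [3]. Counting over overlapping blocks was used for maximum coverage in [7, Section 4].

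*Diversity maximization:* The measures follow the taxonomy of Chandra and Halldórsson [4]. From their Prefix algorithm we borrow the idea of filling up a solution outside sparsely populated balls. The reduction of a matching to the centers used an odd number of times comes from [8].

## 2. PRELIMINARIES

Let $(\Delta,d)$ be a metric space and let $k\ge2$.

*Definition 1.* For a finite $S\subseteq\Delta$ with $|S|\ge k$, let $div_k(S)$ be the largest diversity of a $k$-subset of $S$.

*Definition 2* ([7]). A map $c$ with $c(S)\subseteq S$ and $k\le|c(S)|\le K$ is an *$\alpha$-composable core-set of size $K$* if
$$div_k\Big(\bigcup_i c(S_i)\Big)\ge \frac1\alpha\, div_k\Big(\bigcup_i S_i\Big)$$
for all $L\ge1$ and all finite blocks $S_1,\dots,S_L\subseteq\Delta$ of at least $k$ points each.

The *optimal factor* at size $K$ is the infimum of the $\alpha$ for which every metric space has such a map.

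### 2.1 GMM Algorithm

GMM [6] starts from any point of $S$ and repeatedly adds a point farthest from those already chosen. Suppose it is stopped after at least two points, and let its *radius* $r$ be the least distance between chosen points. Then every point of $S$ is within $r$ of a chosen point.

### 2.2 Local Search Algorithm

We use the local search of [1, 7] with a different threshold. Start with a $k$-subset containing a farthest pair of $S$. Exchange one point at a time, as long as this multiplies $cl$ by more than $1+1/k^2$. There are $O(k^2\log k)$ exchanges.

Averaging and the triangle inequality give, for $|X|=k$,
$$\tfrac k2\, st(X)\le cl(X)\le (k-1)\,st(X).\tag{1}$$

**LEMMA 1.** *If local search on $S$ returns $C$, then every $p\in S\setminus C$ satisfies $\sum_{x\in C}d(p,x)\le\frac{k+2}{k-1}\,st(C)$.*

PROOF. Let $z$ be the center of the lightest star of $C$, and put $\sigma=st(C)$. The exchange of $z$ for $p$ was rejected, so by (1),
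$$\sum_{x\in C\setminus\{z\}}d(p,x)\le\sigma+cl(C)/k^2\le(1+1/k)\sigma .$$
Averaging $d(p,z)\le d(p,x)+d(x,z)$ over $x\in C\setminus\{z\}$ gives $d(p,z)\le(2+1/k)\sigma/(k-1)$. Add the two bounds. □

### 2.3 Blocks with a Common Core-set

Let $P_1,\dots,P_n$ be disjoint sets of $nk$ elements each, called *pools*. A *transversal* consists of one element from each pool.

**LEMMA 2.** *Suppose one element is marked in every transversal. Then there are an index $j$, a transversal $R$ of the pools other than $P_j$, and a $k$-subset $Q\subseteq P_j$ such that $p$ is the marked element of $R\cup\{p\}$ for every $p\in Q$.*

PROOF. Delete the marked element from each of the $(nk)^n$ transversals. There are at most $n(nk)^{n-1}$ possible results, so some result occurs at least $k$ times. □

**COROLLARY 1.** *Let $c$ be an $\alpha$-composable core-set of size $K$ on a space containing $n=K+1$ pools. Then there are a pool $P_j$, a $k$-subset $Q\subseteq P_j$ and a transversal $R$ of the other pools with*
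$$div_k(R\cup Q)\le\alpha\, div_k(R).$$

PROOF. In each transversal, mark a point that $c$ discards. The blocks $R\cup\{p\}$, $p\in Q$, given by Lemma 2 have union $R\cup Q$. Their core-sets all lie in $R$. □

## 3. COMPOSABLE CORE-SETS OF SIZE CLOSE TO k

In this section $T_i$ is the core-set of $S_i$. We write $S=\bigcup S_i$, $T=\bigcup T_i$ and $A=div_k(T)$, and let $O$ be an optimal $k$-subset of $S$. A block is *compressed* if $T_i\ne S_i$. We assume that some block is compressed, since otherwise nothing is lost. All constructions in this section take polynomial time.

### 3.1 Remote Clique, Remote Star and Remote Bipartition

**LEMMA 3.** *Local search gives a composable core-set of size $k$ with factor $3+\frac4k$ for remote-clique, $3+\frac6{k-1}$ for remote-star, and, for even $k$, $4+\frac9{k-1}$ for remote-bipartition.*

PROOF. Put $\lambda=\frac{k+2}{k-1}\max_i st(T_i)$. By Lemma 1, each $o\in O\setminus T$ has a $k$-set $C_o\subseteq T$ with $\sum_{x\in C_o}d(o,x)\le\lambda$.

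*Claim 1.* There is an injection $f:O\to T$, fixing $O\cap T$, such that

- (a) $\sum_{o\in O}d(o,f(o))\le\lambda$;
- (b) if $o\in O$, $x\in T$ and $d(o,x)<d(o,f(o))$, then $x\in f(O)$.

*Proof of the claim.* Let $m=|O\setminus T|$, and assume $m>0$. Only $k-m$ points of $T$ lie in $O$, so each $C_o$ has at least $m$ points outside $O$. Assign $o$ with weight $1/m$ to each of $m$ such points.

Every point of $T\setminus O$ receives weight at most 1, and the total cost is at most $m\cdot\lambda/m$. The bipartite matching polytope is integral, so some injection $O\setminus T\to T\setminus O$ costs at most $\lambda$. A cheapest one also satisfies (b), since otherwise $o$ could be reassigned to $x$. This proves the claim.

Let $X=f(O)$.

*Clique.* Each point lies in $k-1$ pairs, so $cl(O)\le cl(X)+(k-1)\lambda$. By (1), $(k-1)\lambda\le 2(k+2)A/k$.

*Star.* Let $z=f(o)$ be the center of the lightest star of $X$. We show that
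$$\sum_{x\in X}d(o,x)\le st(X)+\lambda.\tag{2}$$
This is clear if $o=z$. Otherwise $o\notin T$. Put $\delta=d(o,z)$ and $\phi(x)=\min\{\delta,d(o,x)\}$, so that $d(o,x)\le d(z,x)+\phi(x)$. By (b), $X$ contains every point of $T$ with $\phi(x)<\delta$. Thus $X$ minimizes the sum of $\phi$ over the $k$-subsets of $T$, and
$$\sum_{x\in X}\phi(x)\le\sum_{x\in C_o}\phi(x)\le\lambda .$$
This proves (2). Using (a),
$$st(O)\le\sum_{o'\in O}d(o,o')\le st(X)+2\lambda\le\Big(1+\frac{2(k+2)}{k-1}\Big)A .$$

*Bipartition.* Pulling back the lightest bisection of $X$ gives $bp(O)\le bp(X)+k\lambda/2$.

Now consider any bisection of a $k$-set. Route each pair on one side through a uniformly random point of the other side. This shows that the pairs within one side weigh no more than the crossing pairs, so $cl\le3\,bp$. By (1), $k\lambda/2\le3\frac{k+2}{k-1}A$. □

### 3.2 Remote Pseudoforest

**LEMMA 4.** *(a) Every set $W$ of at least $\max\{k,2k-3\}$ points has a $k$-subset with $pf\ge \mathrm{diam}(W)/2$.*

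*(b) Let $T$ be any set with $|T|\ge3k/2$ and $\mathrm{diam}(T)\le2A$, where $A=pf_k(T)$. If $2\le|Y|\le k$ and every point of $Y$ is within $r$ of $T$, then $pf(Y)\le10A+2kr$.*

PROOF. (a) Every point of $W$ is at distance at least $\mathrm{diam}(W)/2$ from one end of a farthest pair. So one end has $k-1$ such points. Take that end together with these points.

(b) Let $\nu(y)=d(y,Y\setminus\{y\})$. The open balls of radius $\nu(y)/2$ around the points $y\in Y$ are disjoint. For each $y$ with $\nu(y)>2r$, take the open ball of radius $\rho_y=\nu(y)/2-r$ around a point of $T$ nearest to $y$. These balls lie inside the previous ones, so they are disjoint too. Since $\nu(y)\le \mathrm{diam}(T)+2r$, we have $\rho_y\le A$.

Let $\rho=\sum\rho_y$. Distribute the balls among three groups, always adding to the group of least total radius. The totals differ by at most $A$, so each is at least $(\rho-2A)/3$.

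Some group covers at most a third of $T$, and so leaves at least $k$ points of $T$ uncovered. Complete its centers to a $k$-set with uncovered points. Each center is then alone in its ball, so $A\ge(\rho-2A)/3$. Therefore $pf(Y)\le2\rho+2kr\le10A+2kr$. □

**LEMMA 5.** *For $k\ge8$, remote-pseudoforest has a 50-composable core-set of size $2k-4$.*

PROOF. Keep a block whole if it has at most $2k-4$ points. Otherwise keep its first $k-4$ GMM points and the $k$-set of Lemma 4(a). Add arbitrary points of the block to reach exactly $2k-4$.

Then $|T|\ge2k-4\ge3k/2$. Also $\mathrm{diam}(T)\le2A$. If $|T|\ge2k-3$, this is Lemma 4(a). Otherwise $T=T_i$ for a compressed block, and $A\ge\mathrm{diam}(S_i)/2$ by construction.

Let $r$ be the largest GMM radius of a compressed block. The GMM points of that block lie in $T$, so Lemma 4(b) gives $(k-4)r\le10A$. Hence $kr\le20A$. Every point of $O$ is within $r$ of $T$, and a second application gives $pf(O)\le50A$. □

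### 3.3 Remote Matching

Here $k$ is even. We use a standard fact about joins [5]: *a multigraph on $\Delta$ whose set of odd-degree vertices is $Y$ has weight at least $mt(Y)$.* Indeed, its edges decompose into cycles and into paths that pair up $Y$.

**LEMMA 6.** *Let $1\le s\le k$, let $T$ be any set with $|T|\ge k+s$, and put $A=mt_k(T)$. If $|Y|$ is even and every point of $Y$ is within $r$ of $T$, then*
$$mt(Y)\le2\lceil |Y|/(2s)\rceil A+|Y|r .$$

PROOF. First let $Z\subseteq T$ have $2j\le2s$ points. Split it into halves $Z_1,Z_2$, and choose a set $C$ of $k-j$ points in $T\setminus Z$. The lightest matchings of $C\cup Z_1$ and $C\cup Z_2$ together have odd-degree set $Z$. Hence $mt(Z)\le2A$.

Now join each $y\in Y$ to a nearest point of $T$, allowing loops. Let $Z$ consist of the points chosen as a nearest point an odd number of times. Then $|Z|$ is even and at most $|Y|$. Split $Z$ into at most $\lceil|Y|/(2s)\rceil$ even sets of size at most $2s$, and match each at cost at most $2A$. All these edges together have odd-degree set $Y$. □

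**LEMMA 7.** *Remote-matching has a composable core-set of size $k+s$ with factor $2\lceil k/(2s)\rceil+2$ for $1\le s\le k$, and with factor $3k$ for $s=0$.*

PROOF. Keep blocks of at most $k+s$ points whole.

For $s\ge1$, keep $k$ GMM points and $s$ further points of each larger block. The largest radius $r$ of these runs satisfies $kr/2\le A$. Apply Lemma 6 to $O$.

Let $s=0$. Apply the first paragraph of the proof of Lemma 6 to a farthest pair in a set $W$ of more than $k$ points. It gives a $k$-subset with $mt\ge\mathrm{diam}(W)/2$. Keep such a subset of each larger block.

Every compressed block then has diameter at most $2A$. So does $T$, because either $|T|>k$ or $T$ lies inside a compressed block. Thus $\mathrm{diam}(S)\le6A$ and $mt(O)\le3kA$. □

## 4. NON-EXISTENCE OF BETTER CORE-SETS

Each proof in this section places $K+1$ pools in a metric space and takes $R$ and $Q$ from Corollary 1. We have no control over which pool contains $Q$.

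### 4.1 Remote Pseudoforest

**THEOREM 1.** *Let $k\ge8$. For no finite $\alpha$ does remote-pseudoforest have an $\alpha$-composable core-set of size $2k-5$ on the real line. Hence the least size at which the optimal factor is finite is exactly $2k-4$.*

PROOF. For small $\epsilon>0$, place $k-2$ pools in $[0,\epsilon]$ and $k-2$ pools in $[1,1+\epsilon]$. The set $R$ has at most $k-2$ points in each interval. So every $k$-subset of $R$ has at least two points in each interval, and $pf_k(R)\le k\epsilon$.

In $R\cup Q$, choose $k-1$ points of $Q$ and one point from the other interval. This set has $pf\ge1-\epsilon$. Thus $\alpha\ge(1-\epsilon)/(k\epsilon)$ for all small $\epsilon$, which is impossible. Lemma 5 gives the second statement. □

### 4.2 Remote Matching

**THEOREM 2.** *For even $k$ and $0\le s\le k$, the optimal factor for remote-matching at size $k+s$ is at least $k/(2s+4)$. It is therefore $\Theta(k/(s+1))$.*

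PROOF. Arrange the $k+s+1$ pools in clusters of two, with at most one cluster consisting of a single pool. There are at least $k/2+1$ clusters. Distinct points are at distance $\epsilon<1$ within a cluster and at distance 1 otherwise.

A $k$-subset of $R$ has one point in each of $k$ pools and misses the other $s+1$. It therefore meets at most $s+2$ clusters in an odd number of points. Matching within clusters as far as possible gives $mt_k(R)\le(s+2)/2+k\epsilon$.

In $R\cup Q$, choose $k/2$ points of $Q$ and one point from each of $k/2$ other clusters. Each of the latter points must be matched at distance 1, so $mt_k(R\cup Q)\ge k/4$. Let $\epsilon\to0$. The upper bound is Lemma 7. □

### 4.3 Remote Tree and Remote t-trees

The factor 4 for remote-tree has two sources. Moving points to the core-set can cost $2A$. In addition, a subset of the core-set can have a spanning tree twice as heavy as that of the whole core-set. The next construction forces both losses at once, whichever point is discarded.

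**THEOREM 3.** *Fix $t\ge1$. For $0\le s\le k$, the optimal factor for remote $t$-trees at size $k+s$ is at least $4-O(s/k+k^{-1/3})$. In particular, the optimal factor for remote-tree at size $k+o(k)$ tends to 4.*

PROOF. We may assume that $k$ is large. Put $K=k+s$, and let $q$ be the largest integer with $q^3+q^2\le k$. Then $q^3=k-O(k^{2/3})$.

Take a root with $q$ children, each of which has $q$ children of its own. Call the $q^2$ leaves *tips*. Subdivide every edge into $q$ unit edges. Attach one more path of unit edges to the root, so that the resulting tree $H$ has exactly $K$ edges.

Replace each of the $K+1$ vertices of $H$ by a pool. Points in different pools inherit their distance from $H$, and distinct points of one pool are at distance 2. This is the shortest-path metric of the graph in which adjacent pools are completely joined.

*Solutions in $R$.* A $k$-subset $X$ of $R$ is isometric to the vertex set of $H$ with a set $M$ of $s+1$ vertices removed. Let $e$ be the number of edges of $H$ touching $M$. At most $q+1$ vertices have degree above 2, and their degrees are at most $q+1$. So
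$$e\le2(s+1)+(q+1)^2.$$

For each component of $H[M]$, the edges touching it form a subtree. Shortcut an Euler tour of this subtree to a path through its vertices in $X$. The path weighs at most twice as much as the subtree. These paths and the $K-e$ untouched edges connect $X$. A lightest partition into $t$ trees weighs no more than a lightest spanning tree, so
$$div_k(R)\le K+e\le k+3s+O(k^{2/3}).$$

*A solution in $R\cup Q$.* Let $v$ be the vertex whose pool contains $Q$. At least $q-1$ of the $q$ original branches at the root do not contain $v$. They hold $m=q(q-1)$ tips. These tips are at distance at least $2q$ from one another. They are also at distance at least $2q$ from $v$, since the path to $v$ passes through the root.

Choose the points of $R$ at these tips, together with $k-m$ points of $Q$. Within this set every edge weighs at least 2, and every edge at a tip weighs at least $2q$. Given a spanning forest with $t$ trees, root each tree and charge every edge to its child endpoint. All but $t$ points are charged, so
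$$div_k(R\cup Q)\ge2qm+2(k-m)-2qt=4k-O(k^{2/3}).$$

Corollary 1 now gives the lower bound. The upper bound of 4 is from [2] and is reproved in Appendix B. □

## 5. CONCLUSIONS AND OPEN PROBLEMS

Keeping only $k$ points per block costs asymptotically nothing for remote-clique and remote-star, since the lower bound of 3 holds at every size. It forces a factor tending to 4 for remote-tree and a linear factor for remote-matching. For remote-pseudoforest, it rules out any guarantee.

One entry of Table 1 remains undetermined: is the optimal factor for remote-bipartition $3+o(1)$? We also do not know whether Theorem 3 holds for disjoint blocks. Finally, our lower bounds do not address randomized core-sets that need only succeed with good probability on each fixed collection of blocks.

## APPENDIX

## A. DISJOINT BLOCKS

**THEOREM 4.** *Let $k\ge8$ be even and $0\le s\le k/2$. Require Definition 2 only for collections of one or more pairwise disjoint blocks. Then the optimal factor at size $k+s$ is $\Theta(\sqrt{k/(s+1)})$ for remote-pseudoforest. For remote-matching it is $\Theta(\sqrt k)$ if $s=0$, and $\Theta((k/s)^{1/3})$ if $s\ge1$.*

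PROOF OF THE LOWER BOUNDS. Take $n$ pools of *sites*, arrange the pools in groups, and add one further site $z$. Distinct sites in the same group are at distance $\delta\le1$. All other pairs of sites are at distance 1.

For each transversal, form a block from one fresh copy of each of its sites and $k$ fresh copies of $z$. These blocks are disjoint. Copies of the same site are at distance $\epsilon<\delta$. We let $\epsilon\to0$ and omit the terms $k\epsilon$ below. One of two cases occurs.

- **(i)** The core-set of some block keeps all $n$ points that are not copies of $z$.
- **(ii)** Every core-set discards such a point. Then Lemma 2 gives $k$ blocks whose core-sets consist of copies of at most $n$ sites, namely $z$ and those of $R$. The blocks themselves contain $k$ points at mutual distance $\delta$.

*Pseudoforest.* Take a single group of $n=s+2\le k-2$ pools, and let $\delta=(kn)^{-1/2}$.

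In case (i), the core-set has at most $k-2$ copies of $z$ and at most $k-2$ other points. Each of its $k$-subsets has at least two points of each kind, so $pf\le n\delta$. The block itself has $pf_k\ge1$.

In case (ii), a $k$-subset of the core-sets has at most one point whose nearest neighbor is at distance 1. It has at most $n$ points whose nearest neighbor is at distance $\delta$. Its value is thus at most $1+n\delta\le2$, against $k\delta$ for the blocks.

In both cases the factor is at least $\frac12\sqrt{k/n}$.

*Matching.* Take $m\le k$ groups of two pools each, so that $n=2m$.

In case (i), a $k$-subset of the core-set breaks at most $s$ of the $m$ pairs, so $mt\le m\delta+s$. In the block, one point from each group together with $k-m$ copies of $z$ has $mt\ge m/2$.

In case (ii), the core-sets give at most $m$ and the blocks give at least $k\delta/2$. So the factor is at least
$$\min\Big\{\frac{m}{2(m\delta+s)},\ \frac{k\delta}{2m}\Big\}.$$
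For $s=0$, take $m=1$ and $\delta=k^{-1/2}$ to obtain $\sqrt k/2$. For $s\ge1$, take $m=\lceil(ks^2)^{1/3}\rceil$ and $\delta=s/m$ to obtain at least $(k/s)^{1/3}/8$. □

PROOF OF THE UPPER BOUNDS. We make no claim about running time here. If $L\ge2$, then $|T|\ge2k$. For both measures, Lemmas 4 and 6 then give
$$div(Y)\le10A+2kr\tag{3}$$
for every nonempty even set $Y$ of at most $k$ points, all within $r$ of $T$. In particular, when $L\ge2$ is promised, $k$ GMM points give a constant factor, since their radius satisfies $kr\le2A$.

Fix $\beta\ge4$. For a given block, let $X$ be an optimal $k$-subset, and put $V=div(X)$ and $\delta=\beta V/k$. Let $N$ be a maximal set of points of the block at distance more than $\delta$ from $X$ and from one another. A $k$-subset of $X\cup N$ containing $j\ge1$ points of $N$ has diversity greater than $j\delta/2$. The optimality of $X$ therefore implies $|N|<k/2$.

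Let $G$ be the first $2\lfloor k/4\rfloor$ GMM points of $X$, with radius $r_0$. The core-set is $X\cup N$ with $\max\{0,|N|-s\}$ points of $X\setminus G$ deleted.

Suppose $L\ge2$. Applying (3) to $G\subseteq T$ gives $kr_0=O(A)$. Applying it to $X$ then gives $V=O(A)$. Every point of the block is within $\delta+r_0=O(\beta A/k)$ of $T$. This holds for all blocks, so (3) gives a factor $O(\beta)$.

Suppose $L=1$. If $|N|\le s$, then $X\subseteq T$ and nothing is lost. Otherwise $|T|=k+s$ and $N\subseteq T$, so
$$A\ge|N|\beta V/(2k).\tag{4}$$
Since $|N|\ge s+1$, the choice $\beta=4\sqrt{k/(s+1)}$ gives $V/A=O(\beta)$ for both measures.

It remains to improve this for matching with $s\ge1$. Replace the $j=|N|-s$ deleted points of $X$ by $j$ points of $N$, obtaining a $k$-set $X'\subseteq T$. The fact about joins and Lemma 6 give
$$V\le mt(X')+mt(X\triangle X')\le A+2\lceil j/s\rceil A+2jr_0 .$$
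Applying Lemma 6 to $\min\{2s,|G|\}\ge s/2$ points of $G$ gives $sr_0\le8A$. Hence $A=\Omega(sV/|N|)$. Multiplying by (4) yields $A^2=\Omega(s\beta V^2/k)$. The choice $\beta=4(k/s)^{1/3}$ now gives $V/A=O(\beta)$. □

## B. THE REMAINING BOUNDS IN TABLE 1

The upper bound for remote-edge is Lemma 1 of [7]. The two statements below are essentially those of [2]. We prove them in the form used here. Throughout, $t<k$. A tour on one point weighs 0, and a tour on two points weighs twice their distance.

**LEMMA 8.** *GMM with $k$ points has factor 4 for remote $t$-trees and factor $1+2k/(k-t+1)$ for remote $t$-cycles.*

PROOF. Let $r$ be the largest radius. Move each point of $O$ by at most $r$ to a point of $T$, and extend the image to a $k$-set $F\subseteq T$.

For trees, double and shortcut the best forest of $F$. This gives a forest on the image with at most $t$ trees and weight at most $2A$. Join repeated copies of a point at no cost, and delete edges until $k-t$ remain. Moving the points back adds at most $2(k-t)r\le2A$.

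For cycles, shortcutting the best tours of $F$ gives weight at most $A$. Inserting repeated copies and splitting off single points do not increase the weight. Moving the points back adds at most $2kr$, and $A\ge(k-t+1)r$. □

**LEMMA 9.** *For every measure in Table 1 and every size $K$, the optimal factor is at least 3.*

PROOF. Take disjoint blocks $S_1,\dots,S_k$ of $n>kK$ points each, with a special point $p_i\in S_i$. We place them in $\mathbb Z_6^D$, where distance is the largest cyclic distance in any coordinate.

For each pair $i<j$, use a coordinate equal to 0 at $p_i$, 2 on $S_j\setminus\{p_j\}$, 3 at $p_j$, and 1 elsewhere. For each non-special point, use $k-1$ coordinates equal to 1 at that point and 0 elsewhere. Special points are then at mutual distance 3, and non-special points are at mutual distance 1.

Let $\Gamma$ be the group of isometries generated by coordinate permutations and the maps $x\mapsto\pm x+a$ on single coordinates. On a block, each coordinate is either constant or differs from a constant by $\pm1$ at exactly one point. Every point of the block is the exception in exactly $k-1$ coordinates. So the stabilizer of each block in $\Gamma$ is transitive on that block.

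For uniformly random $g\in\Gamma$, it follows that $\Pr[g(p_i)\in c(g(S_i))]\le K/n<1/k$. Hence for some $g$ all the special points are discarded. For the blocks $g(S_i)$, the core-sets lose a factor of at least 3. □
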